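# The Price of Locality in Distributionally Robust Conditional Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local conditional estimators predict at a covariate value using only the observations near it. Without ambiguity this restriction is free, because risk minimization separates across covariate values. Under a type-∞ Wasserstein ambiguity set it is not free, and we determine its price. Let the covariates lie in $\mathbb R^n$ with the maximum norm, let $\rho$ be the ambiguity radius, and let the estimator read a window of radius $R\ge3\rho$. The best achievable approximation factor for the optimal robust risk is $\exp(\Theta(n\rho^2/R^2))$ for the conditional mean and $\exp(\Theta(\sqrt n\rho/R+n\rho^2/R^2))$ for conditional quantiles. The lower bounds come from explicit datasets, and the upper bounds from aggregating local convex programs. Using algebraic geometry codes, we also show that for any fixed $R/\rho>1$ the factor is exponential in $n$ in every $\ell_p$ norm, including the Euclidean one.

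## 1 Introduction

We study the prediction of a real response $Y$ from a covariate $X\in\mathbb R^n$ when their joint law is ambiguous. If the law were known, the expected loss $\mathbb E[\ell(Y,\psi(X))]$ could be minimized over predictors $\psi$ one covariate value at a time. Nguyen, Zhang, Blanchet, Delage and Ye [1] start from this decomposition and robustify each pointwise problem. Their estimate at $x_0$ solves

$$\min_\beta\ \sup_{\mathbb Q\in\mathbb B^\infty_{\rho_0},\ \mathbb Q(X\in\mathcal N_\gamma(x_0))>0}\mathbb E_{\mathbb Q}\big[\ell(Y,\beta)\mid X\in\mathcal N_\gamma(x_0)\big],\tag{1}$$

where $\mathbb B^\infty_{\rho_0}$ is a type-∞ Wasserstein ball around the empirical distribution and $\mathcal N_\gamma(x_0)$ is the ball of radius $\gamma$ around $x_0$. The solution depends only on the observations within distance $\gamma+\rho_0$ of $x_0$ [1, Theorem 2.3]. This makes it an inexpensive alternative to adversarial defenses that process the entire dataset.

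The predictor that is best protected against a Wasserstein adversary of radius $\rho$, however, solves

$$\min_\psi\ \sup_{\mathbb Q\in\mathbb B^\infty_\rho}\mathbb E_{\mathbb Q}[\ell(Y,\psi(X))].\tag{2}$$

Problem (2) does not separate. Two observations that can be moved to a common point constrain each other, and these constraints propagate through the data. We therefore ask how close one can come to the value of (2) if (1) is replaced by *any* rule that reads a window of radius $R$. We call the best approximation factor the *price of locality*.

**Contributions.**

1. For the maximum norm, we determine the logarithm of the price up to universal constants, for every $n$ and every $R\ge3\rho$. A bounded price is possible exactly when $R$ is at least of order $\sqrt n\,\rho$.
2. For every $\ell_p$ norm and fixed $R/\rho>1$, we show that the price is $e^{\Theta(n)}$.
3. We construct datasets on which local estimators, including (1), do no better than a constant prediction, although the optimal robust risk is exponentially small in $n$. The same failure occurs with i.i.d. samples of any size.

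**Related work.** Formulation (1) has been extended to other transport costs and risk measures [2, 3]. Global robust policies for the newsvendor problem are obtained in [4] by solving a finite program and extending its solution, a device we also use.

The closest work concerns adversarial classification. Yang et al. [5] introduced adversarial pruning, a global preprocessing step. Bhattacharjee and Chaudhuri [6] proved that nearest neighbors and suitable kernel rules attain the optimal robust risk when the classes are well separated, and for general distributions after pruning. Their negative examples concern particular classifiers. Minimax rates under structural assumptions appear in [7, 8]. The "local learners" of [9] are restricted in their knowledge of the perturbation sets, not in the data they read. To our knowledge, the window required by an arbitrary estimator has not been determined before.

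With binary responses and absolute loss, (2) is a fractional vertex cover problem. Kuhn, Moscibroda and Wattenhofer [10] proved locality lower bounds for vertex cover on general graphs, using high-girth graphs with indistinguishable views; see also [11]. We follow their indistinguishability principle. Their bound does not transfer directly, because a window reveals all geometrically close points, however far apart they are in the graph. Averaging solutions of local subproblems also appears in [10].

Several other ideas are borrowed. The square-root accumulation over coordinates parallels Raz's counterexample to strong parallel repetition [12]. The squared-cosine kernel comes from [13], and aggregation by means and medians is familiar from randomized smoothing [14, 15]. Representing a codeword by the indicator of its graph is an idea from recent hardness proofs for the closest vector problem [16]; see [17] for later developments. We analyze that representation with the interpolation method of [18, 19].

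**Notations.** We write $[N]=\{1,\dots,N\}$. A dataset consists of observations $\xi_i=(\hat x_i,\hat y_i)$, $i\in[N]$, and has empirical distribution $\widehat{\mathbb P}$. Balls are closed, logarithms are natural, and $\oplus$ is coordinatewise addition modulo 2.

## 2 Price of Locality under a Type-∞ Wasserstein Ambiguity Set

Fix a norm $\|\cdot\|$ on $\mathbb R^n$, a radius $\rho>0$ and a weight $\theta\in(0,\infty]$. The ground distance is
$$\mathbb D((x,y),(x',y'))=\|x-x'\|+\theta|y-y'|,$$
where $\theta=\infty$ forbids changes of the response. The loss is either the squared loss $(y-\beta)^2$ or the quantile loss $\max\{\tau(y-\beta),(1-\tau)(\beta-y)\}$ with $\tau\in(0,1)$. Both have the form $L(\beta-y)$ with $L$ nonnegative, convex and coercive.

For a Borel predictor $\psi$, define the worst-case loss and the robust risk by
$$\bar\ell_\rho(\psi;\xi)=\sup\{\ell(y,\psi(x)):\mathbb D((x,y),\xi)\le\rho\},\qquad \mathcal R_\rho(\psi,\mathbb P)=\mathbb E_{\mathbb P}\big[\bar\ell_\rho(\psi;(X,Y))\big],$$
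and let $\mathcal R^\star_\rho(\mathbb P)=\inf_\psi\mathcal R_\rho(\psi,\mathbb P)$. The members of $\mathbb B^\infty_\rho$ are obtained by spreading each observation over its own $\rho$-ball. Hence $\mathcal R^\star_\rho(\widehat{\mathbb P})$ is the value of (2).

**Definition 2.1 (Price of locality).** An estimator $\hat\psi$ is *$R$-local* if $\hat\psi(x_0)$ is a measurable function of $x_0$, of $N$, of the multiset of observations with $\hat x_i\in\mathcal N_R(x_0)$, and of a random seed shared by all queries. It has *factor* $\lambda$ if
$$\mathbb E\,\mathcal R_\rho(\hat\psi,\widehat{\mathbb P})\le\lambda\,\mathcal R^\star_\rho(\widehat{\mathbb P})\quad\text{for every dataset},$$
where the expectation is over the seed. The price of locality $\Lambda$ is the infimum of the factors of $R$-local estimators.

Our first result identifies the price for the maximum norm.

**Theorem 2.2 (Maximum norm).** Suppose that $\|\cdot\|=\|\cdot\|_\infty$ and $R\ge3\rho$, and let $t=\sqrt n\,\rho/R$. The following hold for all $n$, $\theta$ and $\tau$.

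(i) Conditional mean estimation: $\ t^2/6\le\log\Lambda\le36\pi^2t^2$.

(ii) Conditional quantile estimation: $\ (t+t^2)/30\le\log\Lambda\le36\pi^2(t+t^2)$.

The upper bounds are attained by deterministic estimators.

For small $\varepsilon$, the window needed for a factor $1+\varepsilon$ is thus of order $\rho\sqrt{n/\varepsilon}$ for the mean and $\rho\sqrt n/\varepsilon$ for a quantile. The theorem also shows how far the global pruning step of [5, 6] can be localized.

**Corollary 2.3 (Classification).** The bounds of Theorem 2.2(ii) hold for the 0–1 loss, with $\theta=\infty$ and with responses and predictions in $\{0,1\}$.

The exponential dependence on the dimension is not special to the maximum norm.

**Theorem 2.4 ($\ell_p$ norms).** There is a universal $c>0$ such that, for $\|\cdot\|=\|\cdot\|_p$ with $1\le p<\infty$, for $R>\rho$, and for both losses,
$$\exp\Big(\frac{c\,n}{(1+R/\rho)^{5p}}\Big)\le\Lambda\le4\Big(\frac{R+\rho}{R-\rho}\Big)^n.$$
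If $p=2$ and $R\ge3\rho$, then also $\Lambda\le16\exp(18n\rho^2/R^2)$.

In the Euclidean case, the smallest window with bounded price lies between the orders $n^{1/10}\rho$ and $n^{1/2}\rho$. We do not determine this exponent.

## 3 Datasets that Defeat Local Estimators

Fix integers $k,d\ge1$ and let $m=2k+1$. Let $A$ be the set of points of $\{0,\dots,m\}^d$ with all coordinates even, and $B$ the set with all coordinates odd. The graph $H_{m,d}$ joins $a\in A$ to $b\in B$ when $|a_i-b_i|=1$ for all $i$. We need to place this graph in $\mathbb R^n$ so that its edges are short and windows do not reach far along it.

**Definition 3.1 (Realization).** A *realization* of $H_{m,d}$ is a family of disjoint sets $F_v\subset\mathbb R^n$, $v\in A\cup B$, of a common finite size $M\ge1$, together with a bijection $F_a\to F_b$ for each edge $ab$. Whenever this bijection maps $x$ to $x'$, we require that

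(a) $\|x-x'\|\le2\rho$;

(b) if $F_v$ meets $\mathcal N_R\big(\frac{x+x'}2\big)$, then $\big\|v-\frac{a+b}2\big\|_\infty<\frac m2$.

**Example 3.2 (Lattice realization).** For the maximum norm with $d=n$ and $R<m\rho$, the singletons $F_v=\{2\rho v\}$ form a realization.

Let $I_0=\{0,\dots,m-1\}$ and $I_1=\{1,\dots,m\}$. For $\sigma\in\{0,1\}^d$, let $A_\sigma$ and $B_\sigma$ be the intersections of $A$ and $B$ with the box $\prod_iI_{\sigma_i}$. Given a realization, *cluster $\sigma$* consists of the points of $F_a$, $a\in A_\sigma$, with response 0, and the points of $F_b$, $b\in B_\sigma$, with response 1.

Choose vectors $c_\eta$, $\eta\in\{0,1\}^d$, such that the *sites* $c_\eta+\bigcup_vF_v$ are more than $R+2\rho$ apart. For $\omega\in\{0,1\}^d$, *dataset $\omega$* has cluster $\omega\oplus\eta$ at site $\eta$, for every $\eta$. Let $\mathbb P_\omega$ be its empirical distribution. Each dataset contains each cluster once, so all have the same size $N=2Mm^d$.

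Each bit of $\sigma$ contributes about $\pm2/m$ to the log-odds of the two responses. When $d\gg m^2$, most clusters therefore have an overwhelming majority response, and predicting it throughout the cluster is robust. A local estimator cannot coordinate on this choice.

**Proposition 3.3 (Failure of local estimators).** Suppose that $H_{m,d}$ has a realization.

(i) For the squared loss with $\theta=\infty$, every $R$-local estimator satisfies
$$2^{-d}\sum_\omega\mathbb E\,\mathcal R_\rho(\hat\psi,\mathbb P_\omega)\ge\frac14,\qquad\text{whereas}\qquad\mathcal R^\star_\rho(\mathbb P_\omega)\le\frac14(1-m^{-2})^{d/2}\quad\forall\omega.$$

(ii) Let $s=\sqrt d/m$. For every $\theta$ and both losses, $\log\Lambda\ge s^2/2$. For the quantile loss, also $\log\Lambda\ge\frac3{32}(s+s^2)$.

The value $1/4$ is the risk of always predicting $1/2$. In Example 3.2 with $n=784$ and $R<5\rho$, the optimal risk is below $3\cdot10^{-8}$. These datasets are exponentially large, and we make no claim about natural images.

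For estimator (1) no averaging over datasets is needed, so cross-validation within the window budget does not help.

**Corollary 3.4 (The estimator of [1]).** In the setting of Proposition 3.3(i), let $\hat\psi$ solve (1), with a fixed default value where (1) is infeasible. Then $\mathcal R_\rho(\hat\psi,\mathbb P_\omega)\ge1/4$ for every $\omega$, every $\gamma+\rho_0\le R$, and every weight on the response used in (1).

Example 3.2 is of no use in the Euclidean norm, where an edge is $\sqrt d$ times longer than a step in one coordinate. The next result uses an error-correcting code to make long moves in a single coordinate expensive.

**Proposition 3.5 (Realization in $\ell_p$).** Let $1\le p<\infty$. If $k\ge12(1+R/\rho)^p$ and $n\ge2^{17}k^3d$, then $H_{2k+1,d}$ has a realization in $(\mathbb R^n,\|\cdot\|_p)$.

## 4 A Local Estimator with the Optimal Exponent

We first reduce weighted versions of (2) to finite convex programs.

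**Proposition 4.1 (Convex reformulation).** Let $\mathcal I\subseteq[N]$ and $w_i>0$ for $i\in\mathcal I$. Then $\inf_\psi\sum_{i\in\mathcal I}w_i\bar\ell_\rho(\psi;\xi_i)$ equals
$$\begin{array}{cl}\min&\sum_{i\in\mathcal I}w_i\max\{L(\beta_i^--\hat y_i),\,L(\beta_i^+-\hat y_i)\}\\[2pt] \text{s.t.}&\beta_j^+-\beta_i^-\ge(2\rho-\|\hat x_i-\hat x_j\|)/\theta\quad\forall i,j\in\mathcal I\text{ with }\|\hat x_i-\hat x_j\|\le2\rho.\end{array}\tag{3}$$
Let $h_i(x)=(\rho-\|x-\hat x_i\|)/\theta$. Any solution of (3) gives the optimal predictor
$$\psi(x)=\max\{\beta_i^-+h_i(x):i\in\mathcal I,\ \|x-\hat x_i\|\le\rho\},$$
with $\psi(x)=0$ if the set is empty.

Let $R>\rho$ and $r=(R-\rho)/2$. A *kernel pair* consists of two probability densities $K$ and $W$. We require that $K$ vanish outside $\mathcal N_r(0)$, and that $W$ vanish outside $\mathcal N_{r+\rho}(0)$ and lie between positive constants on that ball. Define
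$$\chi=\sup_{\|u\|\le\rho}\int_{\mathcal N_{r+\rho}(0)}\frac{K(z-u)^2}{W(z)}\,dz.$$

For each $z\in\mathbb R^n$, assign the weights $w_i=W(z-\hat x_i)$ and discard the observations of weight zero. Let $\psi_z$ be the predictor given by the solution of (3) of least Euclidean norm. At a query $x_0$, let $G_{x_0}$ be the distribution of $\psi_Z(x_0)$ when $Z$ has density $K(\cdot-x_0)$. This distribution depends only on observations within distance $2r+\rho=R$ of $x_0$. Any summary of it is therefore an $R$-local estimator.

**Proposition 4.2 (Approximation guarantee).**

(i) For the squared loss, the mean of $G_{x_0}$ has factor $\chi$.

(ii) For both losses, the lower median of $G_{x_0}$ has factor $4\chi$.

(iii) Suppose that $\delta=\frac12\sqrt{\chi-1}<\frac12$. For both losses, the mean of $G_{x_0}$ after trimming mass $\delta$ from each tail has factor $(1-2\delta)^{-1}$.

**Lemma 4.3 (Choice of kernels).** There are kernel pairs with

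(i) $\chi=\big(\frac{R+\rho}{R-\rho}\big)^n$ for any norm;

(ii) $\chi\le\exp(36\pi^2n\rho^2/R^2)$ for the maximum norm, if $R\ge3\rho$;

(iii) $\chi\le4\exp(18n\rho^2/R^2)$ for the Euclidean norm, if $R\ge3\rho$.

## 5 Probabilistic Properties

Both sides of the analysis carry over to out-of-sample risk. Let $\hat\psi_N$ be an estimator trained on $N$ independent draws from $\mathbb P$. As in [6], it may be evaluated at a radius $\rho'$ smaller than that of the benchmark.

**Proposition 5.1 (Out-of-sample performance).**

(i) Consider the maximum norm, the squared loss and $\theta=\infty$. Let $m\ge3$ be odd and $R/m<\rho'\le\rho$. There is a finite family of distributions such that, for every $R$-local estimator and every $N$, some member $\mathbb P$ satisfies
$$\mathbb E\,\mathcal R_{\rho'}(\hat\psi_N,\mathbb P)\ge\tfrac14\qquad\text{and}\qquad\mathcal R^\star_\rho(\mathbb P)\le\tfrac14(1-m^{-2})^{n/2}.$$

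(ii) Suppose that a deterministic estimator has factor $\lambda$, and that $\mathbb P$ is concentrated on a set that is totally bounded for $\mathbb D$. For every $\rho'<\rho$, almost surely,
$$\limsup_{N\to\infty}\mathcal R_{\rho'}(\hat\psi_N,\mathbb P)\le\lambda\,\mathcal R^\star_\rho(\mathbb P).$$

## Appendix A Proofs

### A.1 Proofs of Section 2

These proofs use the results of Sections 3 and 4, which are established independently in A.2 and A.3.

*Proof of Theorem 2.2.* Let $m$ be the smallest odd integer exceeding $R/\rho$. Then $m\le R/\rho+2\le5R/(3\rho)$. Example 3.2 gives a realization with $s=\sqrt n/m\ge3t/5$, and Proposition 3.3(ii) gives both lower bounds.

For the upper bounds, put $\alpha=6\pi t$, so that $\chi\le e^{\alpha^2}$ by Lemma 4.3(ii). Proposition 4.2(i) completes assertion (i). If $\alpha\le1/3$, then $\sqrt{\chi-1}\le\sqrt2\alpha<1/2$, and Proposition 4.2(iii) gives $\log\Lambda\le2\sqrt2\alpha$. Otherwise Proposition 4.2(ii) gives $\log\Lambda\le\log4+\alpha^2\le5\alpha+\alpha^2$. Both bounds are at most $36\pi^2(t+t^2)$. ∎

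*Proof of Corollary 2.3.* On $\{0,1\}$, the 0–1 loss is twice the quantile loss with $\tau=1/2$. The benchmark predictors in the quantile part of the proof of Proposition 3.3(ii) are binary, so the lower bound applies.

For the upper bound, take the estimator $\hat\psi$ for $\tau=1/2$ and predict $\mathbf 1\{\hat\psi(x)>U\}$, with a shared seed $U$ uniform on $[0,1]$. The probability that observation $i$ can be successfully attacked is at most $\sup_{x\in\mathcal N_\rho(\hat x_i)}|\hat\psi(x)-\hat y_i|$. The claim follows because the optimal robust absolute risk is at most the optimal robust 0–1 risk. ∎

*Proof of Theorem 2.4.* The upper bounds follow from Proposition 4.2(ii) and Lemma 4.3.

For the lower bound, let $k=\lceil12(1+R/\rho)^p\rceil$ and $d=\max\{1,\lfloor n/(2^{17}k^3)\rfloor\}$. If $n\ge2^{17}k^3$, Proposition 3.5 realizes $H_{2k+1,d}$. Otherwise $d=1$, and we use Example 3.2 along a coordinate axis. In both cases $d\ge n/(2^{18}k^3)$. Proposition 3.3(ii) yields $\log\Lambda\ge d/(18k^2)\ge n/(18\cdot2^{18}k^5)$. Finally, $k\le13(1+R/\rho)^p$. ∎

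### A.2 Proofs of Section 3

The proof of Proposition 3.3 rests on a matching that is allowed to pass between clusters.

**Lemma A.1 (Pairing).** There is a bijection $(\sigma,a)\mapsto(\sigma',b)$ from $\{(\sigma,a):a\in A_\sigma\}$ onto $\{(\sigma',b):b\in B_{\sigma'}\}$ such that $ab$ is an edge, and $\sigma_i\ne\sigma'_i$ only if $a_i+b_i=m$.

*Proof.* Both sets are $d$-fold products, so it suffices to treat $d=1$ and apply the result in each coordinate. Let $a^*$ be the even and $b^*$ the odd member of $\{k,k+1\}$.

Deleting $a^*$ from the path $I_0=\{0,\dots,2k\}$ leaves paths with $a^*$ and $2k-a^*$ vertices. Both numbers are even, so these vertices can be matched along edges. Deleting $b^*$ from $I_1$ leaves paths with $b^*-1$ and $2k+1-b^*$ vertices, which can be matched in the same way. Complete the bijection by $(0,a^*)\mapsto(1,b^*)$, and note that $a^*+b^*=m$. ∎

*Proof of Proposition 3.3.* We begin with the lower bound in (i). Fix a site $\eta$, a pair $(\sigma,a)\mapsto(\sigma',b)$ from Lemma A.1, and a point $x\in F_a$ with image $x'\in F_b$. Put
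$$\omega=\sigma\oplus\eta,\qquad\omega'=\sigma'\oplus\eta,\qquad x_0=c_\eta+(x+x')/2.$$

The window $\mathcal N_R(x_0)$ meets no other site. If it meets $c_\eta+F_v$, then property (b) gives $0<v_i<m$ in each coordinate with $\sigma_i\neq\sigma_i'$. Hence $v$ lies in the box of $\sigma$ if and only if it lies in the box of $\sigma'$. Datasets $\omega$ and $\omega'$ thus agree on the window. They also have the same size, so for each seed the estimator returns the same value $\beta$ at $x_0$ on both.

By (a), the observation $(c_\eta+x,0)$ of dataset $\omega$ and the observation $(c_\eta+x',1)$ of dataset $\omega'$ can both be moved to $x_0$. Their worst-case losses sum to at least $\beta^2+(1-\beta)^2\ge1/2$. As $\eta$, $(\sigma,a)$ and $x$ vary, these pairs partition the observations of all $2^d$ datasets. The average risk is therefore at least $1/4$.

For the benchmark, observe that
$$|A_\sigma|\,|B_\sigma|=(k(k+1))^d=\big((m^2-1)/4\big)^d\qquad\forall\sigma.\tag{4}$$
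Predict $|B_\sigma|/(|A_\sigma|+|B_\sigma|)$ on the $\rho$-neighborhood of the site holding cluster $\sigma$. These neighborhoods are disjoint, so the robust risk is
$$\frac1{2m^d}\sum_\sigma\frac{|A_\sigma||B_\sigma|}{|A_\sigma|+|B_\sigma|}\le\frac1{4m^d}\sum_\sigma\sqrt{|A_\sigma||B_\sigma|}=\frac14(1-m^{-2})^{d/2}.$$
This proves (i). It also proves (ii) for the squared loss with $\theta=\infty$.

Consider next the quantile loss with $\theta=\infty$. Repeat each observation with response 0 a total of $w_0$ times, and each with response 1 a total of $w_1$ times. The datasets still have equal sizes. Put $\kappa_0=w_0(1-\tau)$ and $\kappa_1=w_1\tau$. Each pair above now contributes at least
$$\kappa_0\max\{\beta,0\}+\kappa_1\max\{1-\beta,0\}\ge\min\{\kappa_0,\kappa_1\}.$$
Predicting the better of 0 and 1 on cluster $\sigma$ costs at most $M\max\{\kappa_0,\kappa_1\}\min\{|A_\sigma|,|B_\sigma|\}$. Choosing integers $w_0,w_1$ with $\kappa_0/\kappa_1\to1$, we obtain
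$$\Lambda\ge m^d\Big/\sum_\sigma\min\{|A_\sigma|,|B_\sigma|\}.$$

Let $\sigma$ be uniform and $S=\sum_i(-1)^{\sigma_i}$. We have $|A_\sigma|/|B_\sigma|=\big(\frac{m+1}{m-1}\big)^S$ and $\log\frac{m+1}{m-1}\ge2/m$. Together with (4), this gives
$$\sum_\sigma\min\{|A_\sigma|,|B_\sigma|\}\le(m^2-1)^{d/2}\,\mathbb E\,e^{-|S|/m}.$$
Since $\mathbb ES^2=d$ and $\mathbb ES^4\le3d^2$, the Paley–Zygmund inequality shows that $|S|\ge\sqrt d/2$ with probability at least $3/16$. Hence
$$\log\Lambda\ge\frac{s^2}2+\frac3{16}\big(1-e^{-s/2}\big).$$
The right side is at least $s^2/2$. It is also at least $\frac3{32}(s+s^2)$, because $1-e^{-s/2}\ge s/2-s^2/8$.

Finally, let $\theta<\infty$. Multiply the responses and the benchmark predictions by $T$, and divide the squared loss by $T^2$ or the quantile loss by $T$. The lower bounds on the local risk are unchanged, since they move only covariates. The adversary can move a response by at most $\rho/\theta$, so the normalized benchmark risks converge to their previous values as $T\to\infty$. ∎

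*Proof of Corollary 3.4.* The objective of (1) is strongly convex in $\beta$, so its minimizer is unique. The estimator is $R$-local and is unchanged when the covariates and the query are translated together. A query within distance $\rho$ of a cluster sees no other cluster. All datasets consist of the same clusters, so the risk does not depend on $\omega$. Proposition 3.3(i) now applies. ∎

To prove Proposition 3.5, we need two published facts.

* *Modular curves* [20, 21]. For distinct primes $q$ and $h$, the reduction of $X_0(h)$ modulo $q$ is a smooth, projective, absolutely irreducible curve. It has genus at most $(h+1)/12$ and at least $(q-1)(h+1)/12$ points over $\mathbb F_{q^2}$.
* *Riemann–Roch* [22]. For a divisor $D$ on such a curve of genus $g$, we have $\dim\mathcal L(D)\ge\deg D+1-g$, with equality if $\deg D\ge2g-1$. For a rational point $P$, a nonzero function in $\mathcal L(jP)$ has at most $j$ zeros.

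Choose a prime $q\in(48k,96k)$ and a prime $h\in(3d,12d)$ with $h\ne q$. Bertrand's postulate permits this, since it gives at least two primes in the second interval. Let $\mathbb F=\mathbb F_{q^2}$ and $J=12kd$. The curve $X_0(h)$ has genus $g\le d$ and more than $J$ points over $\mathbb F$. Fix distinct such points $P_\infty,P_1,\dots,P_J$, and write $\mathcal L(j)=\mathcal L(jP_\infty)$.

Regard $E=\{0,\dots,m-1\}$ as a subset of $\mathbb F_q$. Evaluation at $P_1,\dots,P_d$ maps $\mathcal L(3d)$ onto $\mathbb F^d$, because its domain and kernel have dimensions $3d+1-g$ and $2d+1-g$. For each $e\in E^d$, we can thus choose $f_e\in\mathcal L(3d)$ with $f_e(P_i)=e_i$ for all $i\in[d]$.

Let $\zeta_e\in\mathbb F_q^{[J]\times\mathbb F}$ be the indicator of the graph $\{(j,f_e(P_j)):j\in[J]\}$. Let $\mathcal C$ be the $\mathbb F_q$-span of these vectors. We call $x(j,\cdot)$ the $j$-th *column* of $x\in\mathcal C$. The first $d$ columns are supported on $E$.

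**Lemma A.2 (Sparse codewords have sparse columns).** If $x\in\mathcal C$ has at most $k^2d$ nonzero entries, then each of its first $d$ columns has at most $k-1$ nonzero entries.

*Proof.* Fix $i\in[d]$. The polynomials $Q(Y)=\sum_{l<k}c_lY^l$ with $c_l\in\mathcal L(2kd)$ form an $\mathbb F$-space of dimension at least $k(2kd+1-g)>k^2d$. Write $Q(P,y)=\sum_lc_l(P)y^l$. There is therefore a nonzero $Q$ with
$$Q(P_j,y)=0\quad\text{whenever }j>d\text{ and }x(j,y)\ne0.\tag{5}$$

We first arrange that $Q(P_i,\cdot)\neq0$. Let $\nu\ge0$ be the least order of vanishing of the coefficients at $P_i$, and let $D=\nu P_i+(2g-\nu)P_\infty$. Riemann–Roch gives $\dim\mathcal L(D)=g+1$ and $\dim\mathcal L(D-P_i)=g$. So some $w\in\mathcal L(D)$ has order exactly $-\nu$ at $P_i$.

Replace $Q$ by $wQ$. Its coefficients now lie in $\mathcal L(2kd+2d)$, and $Q(P_i,\cdot)$ is a nonzero polynomial of degree less than $k$. Property (5) is preserved because $w$ is regular at $P_j$ for $j>d$.

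Now fix $y_0\in E$. Let $V$ be the polynomial of degree $m-1=2k$ that equals 1 at $y_0$ and vanishes on the rest of $E$. Write $x=\sum_e\mu_e\zeta_e$ and define
$$\Gamma=\sum_e\mu_e\,Q(f_e)\,V(f_e).$$
This function belongs to $\mathcal L\big(2kd+2d+3d(3k-1)\big)=\mathcal L(11kd-d)$, and
$$\Gamma(P_j)=\sum_{y\in\mathbb F}x(j,y)\,Q(P_j,y)\,V(y)\qquad\forall j\in[J].$$
By (5), $\Gamma$ has at least $J-d=12kd-d$ zeros, so $\Gamma=0$. Evaluating at $P_i$ gives $x(i,y_0)\,Q(P_i,y_0)=0$. Thus column $i$ is supported on the roots of $Q(P_i,\cdot)$, of which there are at most $k-1$. ∎

*Proof of Proposition 3.5.* For $j\in\{0,\dots,m\}$, let $U(j)=\sum_{l=0}^{j-1}(-1)^l\mathbf 1_{\{l\}}\in\mathbb F_q^{\mathbb F}$. The difference $U(j)-U(j')$ has exactly $|j-j'|$ nonzero entries. Define the disjoint sets
$$\mathcal C_v=\{x\in\mathcal C:x(i,\cdot)=U(v_i)\ \ \forall i\in[d]\},\qquad v\in A\cup B.$$

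For an edge $ab$, put $e_i=\min\{a_i,b_i\}$. Since $a_i$ is even, $U(b_i)-U(a_i)=\mathbf 1_{\{e_i\}}$ both when $b_i=a_i+1$ and when $b_i=a_i-1$. Hence $x\mapsto x+\zeta_e$ is a bijection from $\mathcal C_a$ onto $\mathcal C_b$.

The graph $H_{m,d}$ is connected: repeatedly lowering all positive coordinates and raising all zero coordinates leads to the origin. As $0\in\mathcal C_0$, all the sets $\mathcal C_v$ have the same positive size.

List $\mathbb F_q$ as $0,1,-1,2,-2,\dots$, and let $\iota(\alpha)\in\mathbb Z$ be the position of $\alpha$ in this list. The map $\iota$ is injective, and $|\iota(\alpha+1)-\iota(\alpha)|\le2$ for all $\alpha$. Let $\Phi$ apply $\rho J^{-1/p}\iota$ to each entry of a codeword. It uses $Jq^2\le2^{17}k^3d\le n$ coordinates, and we pad with zeros. Set $F_v=\Phi(\mathcal C_v)$.

Adding $\zeta_e$ increases exactly $J$ entries by one. This moves $\Phi(x)$ by at most $2\rho$, which proves (a).

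For (b), suppose that $x''\in\mathcal C_v$ and that $\Phi(x'')$ is within $R$ of the midpoint of $\Phi(x)$ and $\Phi(x+\zeta_e)$, where $x\in\mathcal C_a$. Then $\|\Phi(x'')-\Phi(x)\|_p\le R+\rho$. Each differing entry contributes at least $\rho^p/J$ to the $p$-th power of this distance. So $x''-x$ has at most $J(1+R/\rho)^p\le k^2d$ nonzero entries. Lemma A.2 gives $|v_i-a_i|\le k-1$ for all $i$, whence $|v_i-(a_i+b_i)/2|\le k-1/2<m/2$. ∎

### A.3 Proofs of Section 4

*Proof of Proposition 4.1.* Let $\psi$ have a finite objective. By coercivity it is bounded on each ball $\mathcal N_\rho(\hat x_i)$, $i\in\mathcal I$. Let $\beta_i^-$ be the infimum of $\psi-h_i$ and $\beta_i^+$ the supremum of $\psi+h_i$ on this ball. As $(x,y)$ ranges over the $\rho$-ball around $\xi_i$, the residual $\psi(x)-y$ has infimum $\beta_i^--\hat y_i$ and supremum $\beta_i^+-\hat y_i$. By convexity and continuity of $L$, the loss $\bar\ell_\rho(\psi;\xi_i)$ equals the $i$-th maximum in (3). Evaluating $\psi$ at $(\hat x_i+\hat x_j)/2$ verifies the constraints.

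Conversely, take a feasible point of (3) and define $\psi$ as in the statement. Let $x\in\mathcal N_\rho(\hat x_j)$ with $j\in\mathcal I$, and let $i$ attain the maximum defining $\psi(x)$. Then $\psi(x)-h_j(x)\ge\beta_j^-$, and the triangle inequality gives
$$\psi(x)+h_j(x)=\beta_i^-+h_i(x)+h_j(x)\le\beta_i^-+(2\rho-\|\hat x_i-\hat x_j\|)/\theta\le\beta_j^+.$$
Hence $\bar\ell_\rho(\psi;\xi_j)$ is at most the $j$-th maximum in (3). The program is feasible and coercive, so its minimum is attained. ∎

*Proof of Proposition 4.2.* We first check that the estimators are well defined. For a fixed index set, the least-norm solution of (3) is the pointwise limit of the solutions with a vanishing quadratic penalty, and these are continuous in the weights. So $(z,x)\mapsto\psi_z(x)$ is Borel. It is bounded for each dataset, because $L$ is coercive and the nonzero weights lie between positive constants.

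Let $\lambda$ be the factor claimed in each case. It suffices to prove that, whenever $\mathbb D((x,y),\xi_i)\le\rho$,
$$\ell(y,\hat\psi(x))\le\lambda\int W(z-\hat x_i)\,\ell(y,\psi_z(x))\,dz.\tag{6}$$
Indeed, let $v_i(z)$ be the $i$-th maximum in (3) at the solution selected for $z$, and zero if observation $i$ is discarded. Then (6) and Proposition 4.1 give, for every predictor $\psi$,
$$\sum_i\bar\ell_\rho(\hat\psi;\xi_i)\le\lambda\int\sum_iW(z-\hat x_i)\,v_i(z)\,dz\le\lambda\int\sum_iW(z-\hat x_i)\,\bar\ell_\rho(\psi;\xi_i)\,dz=\lambda\sum_i\bar\ell_\rho(\psi;\xi_i).$$

To prove (6), abbreviate $K_x=K(\cdot-x)$ and $W_i=W(\cdot-\hat x_i)$. The density $W_i$ is positive wherever $K_x$ is, and $\int K_x^2/W_i\le\chi$.

For (i), the Cauchy–Schwarz inequality gives
$$\Big(\int K_x(z)\,(\psi_z(x)-y)\,dz\Big)^2\le\chi\int W_i(z)\,(\psi_z(x)-y)^2\,dz.$$

For (ii), convexity implies that $\ell(y,\cdot)\ge\ell(y,\hat\psi(x))$ on one of the two closed half-lines ending at the median $\hat\psi(x)$. So the set $\Omega=\{z:\ell(y,\psi_z(x))\ge\ell(y,\hat\psi(x))\}$ satisfies
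$$\frac14\le\Big(\int_\Omega K_x\Big)^2\le\chi\int_\Omega W_i.$$
Since $\ell\ge0$, inequality (6) follows with $\lambda=4\chi$.

For (iii), the total variation distance between $K_x$ and $W_i$ is at most $\frac12\big(\int K_x^2/W_i-1\big)^{1/2}\le\delta$. Let $G^{-1}$ and $G_i^{-1}$ be the quantile functions of $\psi_Z(x)$ under these two densities. Then
$$G_i^{-1}(v-\delta)\le G^{-1}(v)\le G_i^{-1}(v+\delta)\qquad\forall v\in(\delta,1-\delta).$$
The trimmed mean therefore lies between the averages of $G_i^{-1}$ over $(0,1-2\delta)$ and over $(2\delta,1)$. By Jensen's inequality and $\ell\ge0$, the loss at either average is at most $(1-2\delta)^{-1}\int_0^1\ell(y,G_i^{-1}(v))\,dv$. By convexity, the same bound holds between them. This is (6). ∎

*Proof of Lemma 4.3.* For (i), take $K$ and $W$ uniform on their balls. In the other two cases, $R\ge3\rho$ gives $r\ge\rho$ and $r\ge R/3$.

For (ii), start in one dimension. Let $\phi(z)=r^{-1/2}\cos(\pi z/(2r))$ on $[-r,r]$ and $\phi=0$ elsewhere, so that $\int\phi^2=1$. Put $\varepsilon=\pi\rho/(2r^{3/2})$, and let $w=\phi^2+\varepsilon^2$ on $[-r-\rho,r+\rho]$. Then $\int w=1+\kappa$, where
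$$\kappa=2(r+\rho)\varepsilon^2\le\pi^2\rho^2/r^2\le9\pi^2\rho^2/R^2.$$
For $|u|\le\rho$, write $\phi(\cdot-u)=\phi+\Delta$. The Lipschitz bound on $\phi$ gives $|\Delta|\le\varepsilon$. By Cauchy–Schwarz,
$$\big((\phi+\Delta)^2-w\big)^2=\big(2\phi\Delta-(\varepsilon^2-\Delta^2)\big)^2\le w\Big(4\Delta^2+\frac{(\varepsilon^2-\Delta^2)^2}{\varepsilon^2}\Big)=w\,\frac{(\varepsilon^2+\Delta^2)^2}{\varepsilon^2}\le4\varepsilon^2w.$$
Integrating over $[-r-\rho,r+\rho]$, we find
$$\int\frac{(\phi+\Delta)^4}w=\int\frac{((\phi+\Delta)^2-w)^2}w+2-(1+\kappa)\le1+3\kappa.$$
The pair $K=\phi^2$, $W=w/(1+\kappa)$ thus has $\chi\le(1+\kappa)(1+3\kappa)\le e^{4\kappa}$. Its $n$-fold product has $\chi\le e^{4n\kappa}$, as required.

For (iii), let $\varphi$ be the centered Gaussian density with covariance $\frac{r^2}{2n}I$. Let $K$ and $W$ be its normalized restrictions to the two balls. Markov's inequality gives $K\le2\varphi$, and $W\ge\varphi$ on its ball. Therefore
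$$\chi\le4\sup_{\|u\|_2\le\rho}\int\frac{\varphi(z-u)^2}{\varphi(z)}\,dz=4e^{2n\rho^2/r^2}\le4e^{18n\rho^2/R^2}.\qquad∎$$

### A.4 Proofs of Section 5

*Proof of Proposition 5.1.* For (i), build the distributions $\mathbb P_\omega$ from Example 3.2 with $\rho'$ in place of $\rho$, keeping the sites more than $R+2\rho$ apart. The benchmark computation in Proposition 3.3 then holds at radius $\rho$.

For each pair in that proof, $\mathbb P_\omega$ and $\mathbb P_{\omega'}$ have the same restriction to $\mathcal N_R(x_0)\times\mathbb R$. The observations falling in the window thus have the same law under both, and so does $\hat\psi_N(x_0)$. The two expected worst-case losses at radius $\rho'$ again sum to at least $1/2$. Averaging over all pairs proves the claim.

For (ii), partition a set of full probability into finitely many Borel cells $C$ of positive probability and $\mathbb D$-diameter at most $\rho-\rho'$. If $\xi$ and $\xi_i$ share a cell, then $\bar\ell_{\rho'}(\psi;\xi)\le\bar\ell_\rho(\psi;\xi_i)$ for every $\psi$. Once every cell contains an observation, it follows that for any fixed $\psi$,
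$$\mathcal R_{\rho'}(\hat\psi_N,\mathbb P)\le\max_C\frac{\mathbb P(C)}{\widehat{\mathbb P}(C)}\;\mathcal R_\rho(\hat\psi_N,\widehat{\mathbb P})\le\lambda\max_C\frac{\mathbb P(C)}{\widehat{\mathbb P}(C)}\;\mathcal R_\rho(\psi,\widehat{\mathbb P}).$$
By the strong law of large numbers, the right side converges almost surely to $\lambda\mathcal R_\rho(\psi,\mathbb P)$. Taking $\psi$ along a minimizing sequence completes the proof. ∎
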